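# Optimal Lossless Snapshot Reduction for $\ell_{2,0}$ Direction-of-Arrival Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\ell_{2,0}$ problem behind on-grid direction-of-arrival (DOA) estimation with $M$ antennas can be reduced to $M$ snapshots without loss. We determine how much further one can go while keeping the dictionary. For every full-spark dictionary with at least $M+2$ columns, we find all the problems that give the same costs to the supports, up to a constant. For generic data with at least $M$ snapshots and a nondegenerate regularization parameter, the shortest one has $\lfloor M/2\rfloor$ snapshots if the dictionary can be made real, and $M-1$ otherwise. For linear and planar arrays on generic grids, the first case occurs exactly when the array is centro-symmetric. For uniform linear arrays, $\lfloor M/2\rfloor$ snapshots remain generically necessary if one only asks for the same $K$-source estimate on every grid, with $2\le K<M$. Finally, the reduced problem is, among all equivalent problems, one whose group-MCP relaxation has the fewest locally optimal supports of size at most $M$.**

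***Index Terms*—DOA, MMV-sparse optimization, dimensionality reduction, exact relaxations, principal minors.**

## I. Introduction

Sparse methods for DOA estimation explain $L$ snapshots of an $M$-antenna array with a few steering vectors taken from a grid. Their cost grows with $L$, so the snapshots are usually compressed first.

Some reductions are approximate or assume noiseless data. The $\ell_1$-SVD method [2] keeps one singular vector per source. Keeping $\lceil K/\varepsilon\rceil$ of them preserves the residuals of all $K$-source models within a factor $1+\varepsilon$, up to a constant [3]. Without noise, one random combination of the snapshots retains a sufficiently sparse support [4].

Other reductions are lossless. They use the fact that the criterion depends on the data only through the sample covariance [5], [6], and they generically stop at $M$ snapshots. Soubies *et al.* [1] prove such a reduction for the $\ell_{2,0}$ criterion. They then show that a group minimax concave penalty (group-MCP) relaxes the reduced problem exactly.

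Two further operations are classical. Centro-symmetric arrays admit real-valued processing [7], which has been combined with $\ell_1$-SVD [8]. Subspace fitting methods subtract the noise level from the signal eigenvalues [9]. To our knowledge, it has not been asked whether this list is complete. *Which data define the same $\ell_{2,0}$ problem, which of them are the shortest, and does the choice matter for the relaxation?*

*Contributions:* For full-spark dictionaries with at least $M+2$ columns, we prove that the classical invariances are the only ones (Theorem 1). This gives the least number of snapshots for every instance (Corollary 2) and identifies the geometries that allow a halving (Proposition 3). For uniform linear arrays (ULAs), the generic lower bound persists when only the $K$-source estimate has to be preserved on every grid (Theorem 4). We then show that the group-MCP relaxations of equivalent problems are nested, and that the reduced problem has the tightest one (Theorem 6). For on-grid, non-coherent sources in white noise, with enough snapshots and a suitable parameter, it has no spurious local minimizer with fewer than $M$ nonzero rows, whereas the relaxation of [1] can have many (Theorem 7).

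*Notations:* Let $\mathbb I_N=\{1,\dots,N\}$ and $j^2=-1$. The columns of $\mathbf A$ are $\mathbf a_n$, and $\mathbf A_\omega$ gathers those indexed by $\omega$. The orthogonal projector onto their span is $\mathbf P_\omega$, and $\mathbf P^\perp_\omega=\mathbf I-\mathbf P_\omega$. The support of a matrix is the index set of its nonzero rows. We write $\langle\mathbf B,\mathbf C\rangle=\operatorname{tr}(\mathbf{BC})$. "Almost every" refers to Lebesgue measure.

## II. Equivalent Group-Sparse Problems

Let $\mathbf A\in\mathbb C^{M\times N}$, $M\ge2$, have unit-norm columns. Except in Proposition 3 and Section IV, where the grid varies, we assume that

**(U)** $N\ge M+2$, and any $M$ columns of $\mathbf A$ are linearly independent (full spark).

A *problem* is a pair $(\mathbf Y,\lambda)$ with $\mathbf Y\in\mathbb C^{M\times L}$ and $\lambda>0$. It consists in minimizing

$$J(\mathbf Z)=\tfrac12\|\mathbf{AZ}-\mathbf Y\|_{\rm F}^2+\lambda\|\mathbf Z\|_{2,0},$$

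where $\|\mathbf Z\|_{2,0}$ counts the nonzero rows. Let $\Omega=\{\omega\subset\mathbb I_N:|\omega|\le M\}$. The *cost* of $\omega\in\Omega$ is

$$E_{\mathbf Y,\lambda}(\omega)=\tfrac12\|\mathbf P_\omega^\perp\mathbf Y\|_{\rm F}^2+\lambda|\omega|=\tfrac12\|\mathbf Y\|_{\rm F}^2-\tfrac12\langle\mathbf P_\omega,\mathbf{YY}^{\rm H}-2\lambda\mathbf I\rangle.\tag{1}$$

Let $\mathbf Z^\omega$ equal $\mathbf A_\omega^\dagger\mathbf Y$ on the rows $\omega$ and vanish elsewhere. Then $J(\mathbf Z^\omega)\le E_{\mathbf Y,\lambda}(\omega)$, with equality exactly when the support of $\mathbf Z^\omega$ is $\omega$. Every $M$-element support costs $\lambda M$, so larger supports are never optimal. Hence $\omega\mapsto\mathbf Z^\omega$ is a bijection from the minimizers of (1), which we call *optimal supports*, to the global minimizers of $J$.

Two problems $(\mathbf Y,\lambda)$ and $(\mathbf W,\mu)$, with any numbers of columns, are *equivalent* if $E_{\mathbf Y,\lambda}-E_{\mathbf W,\mu}$ is constant on $\Omega$. Solving one then solves the other. Allowing a positive factor between the costs would only rescale $(\mathbf W,\mu)$. The reduction of [1, Proposition 1] is the case $\mathbf{WW}^{\rm H}=\mathbf{YY}^{\rm H}$, $\mu=\lambda$.

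We say that $\mathbf A$ is of *real type* if, for some unitary $\mathbf Q$, every $\mathbf Q^{\rm H}\mathbf a_n$ is a complex multiple of a real vector. Otherwise it is of *complex type*. For Hermitian $\mathbf B$, set

$$\Pi(\mathbf B)=\begin{cases}\mathbf Q\operatorname{Re}(\mathbf Q^{\rm H}\mathbf{BQ})\mathbf Q^{\rm H}&\text{(real type)},\\ \mathbf B&\text{(complex type)}.\end{cases}$$

The map $\Pi$ is an orthogonal projection. It fixes $\mathbf I$ and every $\mathbf P_\omega$, and it preserves positive semidefiniteness. The following theorem is proved in the *Supplementary Material*.

**Theorem 1.** *Under (U), the real span of $\{\mathbf P_\omega:\omega\in\Omega\}$ is the whole range of $\Pi$. Consequently, $(\mathbf Y,\lambda)$ and $(\mathbf W,\mu)$ are equivalent if and only if*

$$\Pi(\mathbf{YY}^{\rm H})-2\lambda\mathbf I=\Pi(\mathbf{WW}^{\rm H})-2\mu\mathbf I.\tag{2}$$

The span therefore has dimension $M(M+1)/2$ or $M^2$, with nothing in between.

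**Remark 1.** *The bound $N\ge M+2$ cannot be lowered in general. For $M=3$, normalize the columns $\mathbf e_1+\mathbf e_2$, $\mathbf e_1+j\mathbf e_2$, $\mathbf e_1+\mathbf e_3$, $\mathbf e_1+2\mathbf e_3$. This dictionary has full spark. It is of complex type because $(\mathbf a_1^{\rm H}\mathbf a_2)(\mathbf a_2^{\rm H}\mathbf a_3)(\mathbf a_3^{\rm H}\mathbf a_1)\notin\mathbb R$. Yet every $\mathbf P_\omega$ has a real $(1,3)$ entry.*

**Remark 2.** *Theorem 1 concerns the first-order variation of the principal minors of the singular Hermitian matrix $\mathbf A^{\rm H}\mathbf A$. The analogous question for real positive definite matrices is settled in [10, Theorem 8]. Matrices with equal principal minors are studied in [11], [12]. Our proof borrows from [13] the factorization of Rayleigh differences into Hermitian squares.*

## III. Optimal Dimensionality Reduction

Let $\mathbf R=\Pi(\mathbf{YY}^{\rm H})$, and let $c\ge0$ be its smallest eigenvalue. We have $E_{\mathbf Y,\lambda}(\omega)-\lambda M=\frac12\langle\mathbf P^\perp_\omega,\mathbf R-2\lambda\mathbf I\rangle$. If $2\lambda\le c$, every set of $M$ directions is therefore optimal, and we call the problem *degenerate*.

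**Corollary 2.** *Assume (U). Let $r=\operatorname{rank}(\mathbf R-c\mathbf I)$ if $2\lambda>c$, and $r=M$ otherwise. The least number of columns of a problem equivalent to $(\mathbf Y,\lambda)$ is $r$ for the complex type and $\lceil r/2\rceil$ for the real type.*

*For nondegenerate problems, this number is at most $M-1$ and $\lfloor M/2\rfloor$, respectively. If $L\ge M$, these bounds are attained for almost every $\mathbf Y$.*

*Proof.* By (2), the equivalent problems are those for which

$$\Pi(\mathbf{WW}^{\rm H})=\mathbf R-t\mathbf I,\qquad \mu=\lambda-t/2,\tag{3}$$

where necessarily $t\le c$ and $t<2\lambda$. The least rank of $\mathbf R-t\mathbf I$ over these $t$ is $r$. This settles the complex type.

For the real type, write $\mathbf Q^{\rm H}\mathbf W=\mathbf C_1+j\mathbf C_2$ with $\mathbf C_1,\mathbf C_2$ real. Then (3) reads $\mathbf{CC}^{\rm T}=\mathbf Q^{\rm H}(\mathbf R-t\mathbf I)\mathbf Q$, where $\mathbf C=[\mathbf C_1,\mathbf C_2]$. This is solvable exactly when $\mathbf C$ has at least $\operatorname{rank}(\mathbf R-t\mathbf I)$ columns.

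Finally, for $L\ge M$, the discriminant of the characteristic polynomial of $\mathbf R$ is a nonzero polynomial in the real and imaginary parts of $\mathbf Y$. So the eigenvalues of $\mathbf R$ are almost always simple. □

For a nondegenerate problem, we call *reduced problem* a pair $(\mathbf W_\star,\mu_\star)$ given by (3) with $t=c$ and the fewest columns. Computing it takes one $M\times M$ eigendecomposition, and $\mathbf W_\star$ does not depend on $\lambda$.

To interpret the two types, consider omnidirectional antennas at distinct positions $\mathbf p_m\in\mathbb R^d$, so that

$$\mathbf a(\theta)=M^{-1/2}\big(e^{j\mathbf p_m\cdot\boldsymbol\kappa(\theta)}\big)_{m=1}^M.$$

Here $\boldsymbol\kappa(\theta)=\pi\sin\theta$ if $d=1$, and $\boldsymbol\kappa(\theta)=\pi(\cos\theta,\sin\theta)$ if $d=2$. The array is *centro-symmetric* if its positions are symmetric about a point.

**Proposition 3.** *For these arrays, almost every grid of $N\ge M+2$ angles satisfies (U). A centro-symmetric array is of real type on every grid, with $\mathbf Q$ independent of the grid. Any other array is of complex type on almost every such grid.*

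*Proof.* At $\theta=\theta_0+js$, the $m$th entry of $\mathbf a$ has modulus $M^{-1/2}\exp(-\sinh(s)\,\mathbf p_m\cdot\boldsymbol\kappa'(\theta_0))$. For a suitable $\theta_0$ these growth rates are distinct, so the entries are linearly independent functions. Each $M\times M$ minor of $\mathbf A$ is then a nonzero analytic function of the grid, which proves the first claim.

Translating the array only changes the phases of the columns, so let $\sum_m\mathbf p_m=0$. If the array is centro-symmetric, replace the two entries of each pair $\pm\mathbf p$ by their sum divided by $\sqrt2$ and their difference divided by $j\sqrt2$. This unitary map makes every $\mathbf a(\theta)$ real.

Conversely, suppose that the real type occurs on a set of grids of positive measure. Let $\chi(\boldsymbol\xi)=\frac1M\sum_me^{j\mathbf p_m\cdot\boldsymbol\xi}$ and $\boldsymbol\kappa_i=\boldsymbol\kappa(\theta_i)$. The product
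$$\chi(\boldsymbol\kappa_2-\boldsymbol\kappa_1)\,\chi(\boldsymbol\kappa_3-\boldsymbol\kappa_2)\,\chi(\boldsymbol\kappa_1-\boldsymbol\kappa_3)$$
is real on that set, hence everywhere by analyticity. Near $0$, the function $\psi=\arg\chi$ is odd and $O(\|\boldsymbol\xi\|^3)$. For angles in a short interval, we obtain
$$\psi(\boldsymbol\kappa_3-\boldsymbol\kappa_1)=\psi(\boldsymbol\kappa_2-\boldsymbol\kappa_1)+\psi(\boldsymbol\kappa_3-\boldsymbol\kappa_2).$$
Splitting $[\theta_1,\theta_3]$ into $n$ equal steps shows that the left side is $O(n^{-2})$, hence zero. The differences $\boldsymbol\kappa_3-\boldsymbol\kappa_1$ cover an open subset of $\mathbb R^d$, so $\chi$ is real everywhere. Thus $\chi(\boldsymbol\xi)=\chi(-\boldsymbol\xi)$, and the positions are symmetric. □

For instance, every nondegenerate multi-snapshot problem on a three-antenna ULA is equivalent to a single-snapshot problem.

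## IV. Preserving Only the Estimate

Equivalence preserves all the costs. One might hope to need fewer snapshots when the number $K$ of sources is known and only the minimizer matters. For reductions that do not depend on the grid, we show that this is not so on a ULA.

The steering vectors are now $M^{-1/2}(e^{jmu})_{m=0}^{M-1}$, with $u=\pi\sin\theta\in\mathbb R/2\pi\mathbb Z$. For a finite grid $\Theta$, let $\mathcal M_K(\mathbf Y,\Theta)$ be the set of $K$-element subsets of $\Theta$ that minimize $\|\mathbf P_\omega^\perp\mathbf Y\|_{\rm F}$. These are the deterministic maximum likelihood estimates on $\Theta$.

**Theorem 4.** *Consider a ULA, with $2\le K\le M-1$ and $L\ge M$. For almost every $\mathbf Y\in\mathbb C^{M\times L}$ and every matrix $\mathbf W$ with $M$ rows, the following are equivalent:*

1) *$\mathcal M_K(\mathbf W,\Theta)\subseteq\mathcal M_K(\mathbf Y,\Theta)$ for every finite grid $\Theta$ with more than $K$ points;*
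2) *$\Pi(\mathbf{WW}^{\rm H})=\alpha\,\Pi(\mathbf{YY}^{\rm H})+\beta\mathbf I$ for some $\alpha>0$ and $\beta\in\mathbb R$.*

*The least number of columns of such a $\mathbf W$ is $\lfloor M/2\rfloor$.*

The proof is in the *Supplementary Material*.

**Remark 3.** *For $K=1$, one column always suffices. Indeed, the Fejér–Riesz theorem gives a vector $\mathbf w$ such that $|\mathbf w^{\rm H}\mathbf a|^2=\|\mathbf Y^{\rm H}\mathbf a\|_2^2$ for all steering vectors $\mathbf a$. The required number of snapshots thus jumps from $1$ to $\lfloor M/2\rfloor$ at the second source.*

## V. Effect on the Exact Relaxation

Fix $\gamma\in(0,1)$ and let $\tau=\sqrt{2\lambda\gamma}$. The group-MCP relaxation of $(\mathbf Y,\lambda)$ is

$$\tilde F(\mathbf X)=\tfrac12\|\mathbf{AX}-\mathbf Y\|_{\rm F}^2+\sum_{n}\Big(\lambda-\frac{(\tau-\|\mathbf X_{n\cdot}\|_2)_+^2}{2\gamma}\Big).$$

It has the same global minimizers as $J$ [1, Theorem 2]. Let $\mathcal L(\mathbf Y,\lambda)$ be the set of $\omega\in\Omega$ that are supports of local minimizers of $\tilde F$.

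### A. Equivalent Problems Have Nested Relaxations

We first describe $\mathcal L$ by threshold conditions, of the kind known for a single snapshot [14].

**Lemma 5.** *Let $\omega\in\Omega$ and $\mathbf v_n=\mathbf P^\perp_{\omega\setminus\{n\}}\mathbf a_n$. Then $\omega\in\mathcal L(\mathbf Y,\lambda)$ if and only if*

$$\gamma\,\mathbf v_n^{\rm H}\mathbf R\mathbf v_n<2\lambda\quad\forall n\notin\omega,\tag{4}$$

$$\mathbf v_n^{\rm H}\mathbf R\mathbf v_n>2\lambda\gamma\|\mathbf v_n\|_2^4\quad\forall n\in\omega.\tag{5}$$

*Proof.* The matrix $\mathbf v_n\mathbf v_n^{\rm H}$ is a multiple of $\mathbf P_{\omega\cup\{n\}}-\mathbf P_{\omega\setminus\{n\}}$, so $\mathbf v_n^{\rm H}\mathbf R\mathbf v_n=\|\mathbf v_n^{\rm H}\mathbf Y\|_2^2$. For $n\in\omega$, the $n$th row of $\mathbf Z^\omega$ is $\mathbf v_n^{\rm H}\mathbf Y/\|\mathbf v_n\|_2^2$. Hence (5) says that these rows have norm larger than $\tau$, and (4) says that $\|\mathbf v_n^{\rm H}\mathbf Y\|_2<\tau/\gamma$.

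Let $\mathbf X$ be a local minimizer with support $\omega$. When one row moves along a ray from the origin, $\tilde F$ has second derivative $1-1/\gamma<0$ while the norm of that row lies in $(0,\tau)$ [1, Lemma 4]. So the nonzero rows have norm at least $\tau$. The penalty has zero gradient at such rows, and therefore $\mathbf X=\mathbf Z^\omega$. A row of norm exactly $\tau$ could be shrunk with zero slope and negative curvature, which proves (5). For $n\notin\omega$, the least directional derivative in row $n$ is $\tau/\gamma-\|\mathbf v_n^{\rm H}\mathbf Y\|_2$. Negative curvature forces it to be positive, which is (4).

Conversely, under (4) and (5), every small enough $\mathbf U$ satisfies

$$\tilde F(\mathbf Z^\omega+\mathbf U)-\tilde F(\mathbf Z^\omega)\ge\sum_{n\notin\omega}\|\mathbf U_{n\cdot}\|_2\Big(\frac\tau\gamma-\|\mathbf v_n^{\rm H}\mathbf Y\|_2-\frac{\|\mathbf U_{n\cdot}\|_2}{2\gamma}\Big)\ge0.\qquad\square$$

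**Theorem 6.** *Assume (U) and fix $\gamma$. If $(\mathbf W,\mu)$ is equivalent to $(\mathbf Y,\lambda)$ and $\mu\le\lambda$, then $\mathcal L(\mathbf W,\mu)\subseteq\mathcal L(\mathbf Y,\lambda)$. In particular, for a nondegenerate problem, $\mathcal L(\mathbf W_\star,\mu_\star)$ is contained in the set $\mathcal L$ of every equivalent problem.*

*Proof.* By Theorem 1, equivalent problems share the matrix $\mathbf H=\mathbf R-2\lambda\mathbf I$. Conditions (4) and (5) read, respectively,

$$\gamma\,\mathbf v_n^{\rm H}\mathbf H\mathbf v_n<2\lambda(1-\gamma\|\mathbf v_n\|_2^2),\qquad-\mathbf v_n^{\rm H}\mathbf H\mathbf v_n<2\lambda\|\mathbf v_n\|_2^2(1-\gamma\|\mathbf v_n\|_2^2).$$

Since $\gamma\|\mathbf v_n\|_2^2<1$, both become more restrictive when $\lambda$ decreases with $\mathbf H$ fixed. By (3), $\mu_\star$ is the smallest parameter in the class. □

### B. The Gain Under the Signal Model

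Divide the data by $\sqrt L$, and suppose that

$$\mathbf{YY}^{\rm H}=\mathbf A_{\bar\omega}\boldsymbol\Sigma\mathbf A_{\bar\omega}^{\rm H}+\sigma^2\mathbf I+\boldsymbol\Delta,\qquad\boldsymbol\Sigma\succeq p\mathbf I,\quad\|\boldsymbol\Delta\|_{\rm op}\le\varepsilon,\tag{6}$$

where $p,\sigma>0$ and $1\le K=|\bar\omega|\le M-2$. This describes on-grid sources in white noise, which may be correlated but not coherent. For i.i.d. snapshots, one can take $\varepsilon\to0$ almost surely as $L\to\infty$. Let $p_0$ be the smallest diagonal entry of $\boldsymbol\Sigma$, and set

$$s=\min_{|\omega|<M,\ n\notin\omega}\|\mathbf P_\omega^\perp\mathbf a_n\|_2^2>0,\qquad\mathcal N=\Big\{n\notin\bar\omega:\|\mathbf P^\perp_{\bar\omega}\mathbf a_n\|_2^2\le\frac{\sigma^2}{\sigma^2+p_0}\Big\}.$$

**Theorem 7.** *Assume (U) and (6).*

1) *Let $2\varepsilon/(\gamma s)<2\lambda-c\le\gamma s(ps-2\varepsilon)$, a range that is nonempty if $\varepsilon\le\gamma^2s^3p/4$. Then $\bar\omega$ is the unique optimal support, and it is the only member of $\mathcal L(\mathbf W_\star,\mu_\star)$ with fewer than $M$ elements.*
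2) *Let $\varepsilon<\sigma^2(1-\gamma)/(1+\gamma)$. For every $\lambda$ such that $\bar\omega$ is optimal, $\mathcal L(\mathbf Y,\lambda)$ contains all the sets $\bar\omega\cup T$ with $T\subseteq\mathcal N$ and $|T|\le M-1-K$.*

*Proof.* 1) Positivity of $\Pi$ gives $c\ge\sigma^2-\varepsilon$. Testing $\mathbf R$ on a vector $\mathbf P^\perp_{\bar\omega}\mathbf a_n\ne\mathbf 0$ gives $c\le\sigma^2+\varepsilon$. So $\mathbf R_\star=\mathbf R-c\mathbf I$ satisfies

$$\big|\mathbf v_n^{\rm H}\mathbf R_\star\mathbf v_n-\|\boldsymbol\Sigma^{1/2}\mathbf A_{\bar\omega}^{\rm H}\mathbf v_n\|_2^2\big|\le2\varepsilon\|\mathbf v_n\|_2^2.$$

Let $|\omega|<M$ and $\omega\neq\bar\omega$. If there is some $n\in\bar\omega\setminus\omega$, then
$$\mathbf v_n^{\rm H}\mathbf R_\star\mathbf v_n\ge p\|\mathbf v_n\|_2^4-2\varepsilon\|\mathbf v_n\|_2^2\ge s(ps-2\varepsilon)\ge2\mu_\star/\gamma,$$
so (4) fails for the reduced problem. Otherwise, take $n\in\omega\setminus\bar\omega$. Then $\mathbf A_{\bar\omega}^{\rm H}\mathbf v_n=\mathbf 0$, so $\mathbf v_n^{\rm H}\mathbf R_\star\mathbf v_n\le2\varepsilon\|\mathbf v_n\|_2^2\le2\mu_\star\gamma\|\mathbf v_n\|_2^4$, and (5) fails.

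Moreover, $E_{\mathbf W_\star,\mu_\star}(\bar\omega)\le\varepsilon(M-K)+\mu_\star K<\mu_\star M$, so no $M$-element support is optimal. Optimal supports belong to $\mathcal L(\mathbf W_\star,\mu_\star)$ by exactness of the relaxation, and only $\bar\omega$ remains.

2) The assumption means that $\gamma(\sigma^2+\varepsilon)<\sigma^2-\varepsilon$. Adding an index to $\bar\omega$, or removing its weakest source, cannot lower the cost. Hence $\sigma^2-\varepsilon\le2\lambda\le p_0+\sigma^2+\varepsilon$. We check Lemma 5 for $\omega=\bar\omega\cup T$.

- If $n\notin\omega$, then $\gamma\mathbf v_n^{\rm H}\mathbf R\mathbf v_n\le\gamma(\sigma^2+\varepsilon)<2\lambda$.
- If $n\in\bar\omega$, then $\mathbf v_n$ is orthogonal to the other sources. So $\mathbf v_n^{\rm H}\mathbf R\mathbf v_n\ge(p_0+\sigma^2-\varepsilon)\|\mathbf v_n\|_2^4>2\lambda\gamma\|\mathbf v_n\|_2^4$.
- If $n\in T$, then $\|\mathbf v_n\|_2^2\le\sigma^2/(\sigma^2+p_0)$. So $2\lambda\gamma\|\mathbf v_n\|_2^4\le\gamma(\sigma^2+\varepsilon)\|\mathbf v_n\|_2^2<\mathbf v_n^{\rm H}\mathbf R\mathbf v_n$. □

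The reduction of [1] leaves $\mathbf R$ and $\lambda$ unchanged, so the second assertion applies to it as well.

## VI. Worked Example

### A. Description of the Example

Take the geometry of [1]: a ULA with $M=8$, a $1^\circ$ grid, and sources at $10^\circ$ and $20^\circ$ with correlation $0.99$. The dictionary is Vandermonde with distinct nodes, so (U) holds. For nondegenerate problems, four snapshots suffice instead of eight, and three almost never do when $L\ge8$.

Give each source an SNR of 0 dB per antenna, so that $p_0=8\sigma^2$. Two steering vectors satisfy $1-|\mathbf a^{\rm H}\mathbf a'|^2\le(M^2-1)(u-u')^2/12$. This is less than $0.064<1/9$ for angles at most $2^\circ$ apart, so $|\mathcal N|\ge8$. For large $L$, the relaxation of [1] thus has at least $\sum_{k=1}^5\binom8k=218$ spurious local minimizers with fewer than eight nonzero rows, for every $\lambda$ that makes the true support optimal. For $\lambda$ in the range of Theorem 7, the relaxation of the reduced problem has none.

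### B. Discussion

The constant $s$ is very small on fine grids, so the first assertion of Theorem 7 should be read as an asymptotic statement. It does not exclude local minimizers that interpolate the data with $M$ or more rows. The inclusion of Theorem 6, on the other hand, holds for all data and all $L$. We make no claim about which local minimizer a given algorithm reaches. Finally, our lower bounds concern exact reductions that keep the steering vectors, so they do not conflict with approximate sketches such as [3].

---

# Supplementary Material

## I. Preliminary Lemmas

**Lemma 8.** *Assume (U), and let $\mathbf D$ be Hermitian with $\langle\mathbf P_\omega,\mathbf D\rangle=0$ for all $\omega\in\Omega$.*

1) *We have $\operatorname{tr}\mathbf D=0$, and $\mathbf v^{\rm H}\mathbf D\mathbf v=0$ for all $\mathbf v=\mathbf P_S^\perp\mathbf a_n$ with $|S|<M$.*
2) *Let $B\subset\mathbb I_N$ with $|B|=M$. If $\mathbf P_S^\perp\mathbf D\mathbf P_S^\perp=\mathbf 0$ for all $S\subset B$ with $|S|=M-2$, then $\mathbf D=\mathbf 0$.*

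*Proof.* For 1), note that $\mathbf P_\omega=\mathbf I$ when $|\omega|=M$, and that $\mathbf{vv}^{\rm H}=\|\mathbf v\|_2^2(\mathbf P_{S\cup\{n\}}-\mathbf P_S)$. For 2), let $(\mathbf b_k)_{k\in B}$ be the basis dual to $(\mathbf a_k)_{k\in B}$. The vectors $\mathbf b_k,\mathbf b_l$ span the range of $\mathbf P^\perp_{B\setminus\{k,l\}}$, so $\mathbf b_k^{\rm H}\mathbf D\mathbf b_l=0$ for all $k,l$. □

For the ULA we use the coordinates of Proposition 3. The steering vector becomes a real unit vector $\mathbf a(u)$ whose entries are Laurent polynomials in $e^{ju/2}$. Let $\mathcal V$ be the space of traceless real symmetric $M\times M$ matrices.

**Lemma 9.** *Let $2\le K\le M-1$ and $\mathbf D\in\mathcal V$. Suppose that $\langle\mathbf P,\mathbf D\rangle$ takes the same value for all projectors $\mathbf P$ onto the span of $K$ ULA steering vectors with distinct frequencies. Then $\mathbf D=\mathbf 0$.*

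*Proof.* The vectors $\mathbf o_m=\mathbf a(2\pi m/M)$, $m\in\mathbb I_M$, are orthonormal. All sums of $K$ of the numbers $\mathbf o_m^{\rm T}\mathbf D\mathbf o_m$ coincide, so these numbers are equal. They vanish because $\operatorname{tr}\mathbf D=0$. In particular, the common value of $\langle\mathbf P,\mathbf D\rangle$ is $0$.

Let $u\notin\frac{2\pi}M\mathbb Z$. Then all the coordinates $x_m=\mathbf o_m^{\rm T}\mathbf a(u)$ are nonzero. For $T\subseteq\mathbb I_M$, set
$$w(T)=\sum_{m,n\in T,\ m<n}x_mx_n\,\mathbf o_m^{\rm T}\mathbf D\mathbf o_n.$$
If $|T|=M-K+1$, the hypothesis applied to $\mathbf a(u)$ and $(\mathbf o_m)_{m\notin T}$ gives $w(T)=0$. Since $2\le M-K+1\le M-1$, averaging over subsets gives $w(T)=0$ for $|T|=M-1$ and $|T|=M$. Hence
$$x_m\mathbf o_m^{\rm T}\mathbf D\mathbf a(u)=w(\mathbb I_M)-w(\mathbb I_M\setminus\{m\})=0$$
for all $m$. So $\mathbf D\mathbf a(u)=\mathbf 0$, and these vectors $\mathbf a(u)$ span $\mathbb R^M$. □

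**Lemma 10.** *Let $\mathcal X$ be an irreducible complex variety and $\Phi:\mathcal X\to\mathbb P^r$ a morphism. Suppose that the closure $X$ of its image has dimension at least $2$ and lies in no hyperplane. Then, for every hyperplane $H$ outside a proper algebraic subset, $\Phi^{-1}(H)$ is irreducible and its image spans $H$.*

*Proof.* The irreducibility of $\Phi^{-1}(H)$ for general $H$ is Bertini's theorem [15, Theorem 3.3.1]. By [16, Proposition 18.10], a general section $X\cap H$ spans $H$. The image of $\Phi$ contains $X\setminus X_1$ for some closed set $X_1$ of smaller dimension. For general $H$ we have $\dim(X_1\cap H)\le\dim X-2$, while all components of $X\cap H$ have dimension $\dim X-1$. So the image of $\Phi^{-1}(H)$ is dense in $X\cap H$. □

## II. Proof of Theorem 1

By (1), and since $\mathbf P_\emptyset=\mathbf 0$, equivalence means that $\mathbf{YY}^{\rm H}-\mathbf{WW}^{\rm H}-2(\lambda-\mu)\mathbf I$ is orthogonal to every $\mathbf P_\omega$. So (2) follows from the statement on the span. Let $\mathbf D$ lie in the range of $\Pi$ and be orthogonal to every $\mathbf P_\omega$. We must show that $\mathbf D=\mathbf 0$.

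*1) Real type.* We may take $\mathbf A$ and $\mathbf D$ real. For $|S|=M-2$, the vectors $\mathbf P_S^\perp\mathbf a_n$, $n\notin S$, span at least four distinct lines of a real plane. The quadratic form of $\mathbf D$ vanishes on these lines by Lemma 8, hence on the plane. The second part of Lemma 8 gives $\mathbf D=\mathbf 0$.

From now on, $\mathbf A$ is of complex type.

*2) A polynomial identity.* Let $\mathbf G(t)=\mathbf A^{\rm H}(\mathbf I+t\mathbf D)\mathbf A$ for real $t$. Every principal minor of $\mathbf G(t)$ has zero derivative at $t=0$. Indeed, for $|\omega|\le M$ this derivative is $\det(\mathbf A_\omega^{\rm H}\mathbf A_\omega)\langle\mathbf P_\omega,\mathbf D\rangle$, and larger minors vanish identically.

Let $\Lambda=\{3,\dots,N\}$ and $x^S=\prod_{n\in S}x_n$. For $I,I'\subseteq\{1,2\}$ of equal size, define
$$g_{I,I'}=\sum_{S\subseteq\Lambda}x^S\det\mathbf G(t)_{I\cup S,\,I'\cup S}.$$
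The Desnanot–Jacobi identity for $\mathbf G(t)+\operatorname{diag}(0,0,1/x_3,\dots,1/x_N)$ gives
$$g_{1,2}\,g_{2,1}=g_{1,1}\,g_{2,2}-g_{\emptyset,\emptyset}\,g_{\{1,2\},\{1,2\}}.$$
The right side involves only principal minors. Let $g$ and $h$ be the value and the derivative of $g_{1,2}$ at $t=0$, and let a bar conjugate the coefficients. Since $g_{2,1}=\bar g_{1,2}$, differentiation yields

$$h\bar g+g\bar h=0.\tag{7}$$

The coefficient of $x^S$ in $g$ is $\det(\mathbf A_S^{\rm H}\mathbf A_S)\,\mathbf a_1^{\rm H}\mathbf P_S^\perp\mathbf a_2$. In $g_{1,2}$, the coefficients with $|S|\ge M$ vanish, and those with $|S|=M-1$ equal
$$\overline{\det[\mathbf a_1,\mathbf A_S]}\ \det(\mathbf I+t\mathbf D)\ \det[\mathbf a_2,\mathbf A_S].$$
By (U), $g$ therefore has degree $M-1$ and contains every squarefree monomial of that degree. Since $\operatorname{tr}\mathbf D=0$, the polynomial $h$ has smaller degree.

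*3) The polynomial $g$ is irreducible.* Suppose that $g=g'g''$ with nonconstant factors. As $g$ is affine in each variable, the factors involve disjoint sets of variables. Every top-degree monomial of $g$ then contains exactly $\deg g'$ variables of $g'$. Take a variable $x_m$ of $g'$ and a variable $x_n$ of $g''$. Since $|\Lambda|\ge M$, there is $S\subseteq\Lambda\setminus\{m,n\}$ with $|S|=M-2$. Both $x^Sx_m$ and $x^Sx_n$ occur in $g$, a contradiction.

By (7), $g$ thus divides $\bar g$ or $h$.

*4) The polynomial $g$ does not divide $\bar g$.* If it did, $g$ would be a multiple of a real polynomial. After changing the phase of $\mathbf a_2$, we would have

$$\mathbf a_1^{\rm H}\mathbf P_S^\perp\mathbf a_2\in\mathbb R\qquad\text{for all }S\subseteq\Lambda,\ |S|<M.\tag{8}$$

Fix $B\subseteq\Lambda$ with $|B|=M$. For $k\in B$, let $\mathbf b_k$ be orthogonal to $(\mathbf a_l)_{l\in B\setminus\{k\}}$ and scaled so that $\mathbf b_k^{\rm H}\mathbf a_1=1$. Set $t_k=\mathbf b_k^{\rm H}\mathbf a_2$. By (8) with $S=B\setminus\{k\}$, each $t_k$ is real. The $t_k$ are distinct, since $t_k=t_l$ would make $\mathbf b_k-\mathbf b_l\neq\mathbf 0$ orthogonal to $M$ columns.

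Take $S=B\setminus\{k,l\}$, and let $\boldsymbol\Gamma$ be the Gram matrix of $\mathbf b_k,\mathbf b_l$. The number in (8) is $(1,1)\boldsymbol\Gamma^{-1}(t_k,t_l)^{\rm T}$. Its imaginary part is $(t_k-t_l)\operatorname{Im}(\mathbf b_k^{\rm H}\mathbf b_l)/\det\boldsymbol\Gamma$. So the basis $(\mathbf b_k)$ has a real Gram matrix, and a unitary change of coordinates makes it real. Then $\mathbf a_1$, $\mathbf a_2$ and the $\mathbf a_k$, $k\in B$, are real up to phases.

Finally, let $n\in\Lambda\setminus B$ and $\xi_k=\mathbf b_k^{\rm H}\mathbf a_n\ne0$. For $S=(B\setminus\{k,l\})\cup\{n\}$, the range of $\mathbf P_S^\perp$ is spanned by $\bar\xi_l\mathbf b_k-\bar\xi_k\mathbf b_l$. Hence (8) gives
$$0=\operatorname{Im}\big[\overline{(\xi_l-\xi_k)}\,(\xi_lt_k-\xi_kt_l)\big]=(t_l-t_k)\operatorname{Im}(\bar\xi_k\xi_l).$$
So $\mathbf a_n$ is also real up to a phase. This makes $\mathbf A$ of real type, a contradiction.

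*5) Conclusion.* Thus $g$ divides $h$, and $h=0$ by comparing degrees. Let $S\subset\Lambda$ with $|S|=M-2$, and let $\mathbf v_i=\mathbf P_S^\perp\mathbf a_i$ for $i=1,2$. Replacing $\mathbf a_i$ by $\mathbf v_i$ does not change the coefficient of $x^S$ in $g_{1,2}$, which is therefore

$$\det\begin{pmatrix}\mathbf v_1^{\rm H}(\mathbf I+t\mathbf D)\mathbf v_2&t\,\mathbf v_1^{\rm H}\mathbf D\mathbf A_S\\ t\,\mathbf A_S^{\rm H}\mathbf D\mathbf v_2&\mathbf G(t)_{S,S}\end{pmatrix}.$$

Its derivative at $0$ is $\det(\mathbf A_S^{\rm H}\mathbf A_S)\,\mathbf v_1^{\rm H}\mathbf D\mathbf v_2$, so $\mathbf v_1^{\rm H}\mathbf D\mathbf v_2=0$. Lemma 8 also gives $\mathbf v_i^{\rm H}\mathbf D\mathbf v_i=0$. Since $\mathbf v_1,\mathbf v_2$ span the range of $\mathbf P_S^\perp$, we get $\mathbf P_S^\perp\mathbf D\mathbf P_S^\perp=\mathbf 0$. The second part of Lemma 8, with $B\subseteq\Lambda$, yields $\mathbf D=\mathbf 0$. □

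## III. Proof of Theorem 4

Assertion 2) implies 1) because $\|\mathbf P_\omega\mathbf W\|_{\rm F}^2=\alpha\|\mathbf P_\omega\mathbf Y\|_{\rm F}^2+\beta K$ for $|\omega|=K$. Once the converse is known, the number of columns follows as in Corollary 2.

Assume 1). Let $\mathbf R_0,\mathbf R_0'\in\mathcal V$ be the traceless parts of $\Pi(\mathbf{YY}^{\rm H})$ and $\Pi(\mathbf{WW}^{\rm H})$ in real coordinates. The map $\mathbf Y\mapsto\mathbf R_0$ is a submersion wherever $\mathbf Y$ has rank $M$. We may therefore discard any null set of matrices $\mathbf R_0$. The sets discarded below do not depend on $\mathbf W$.

We only use grids of $K+1$ points, parametrized by the convex set
$$\mathcal U=\{\mathbf u\in\mathbb R^{K+1}:u_0<u_1<\dots<u_K<u_0+2\pi\}.$$
Let $\mathbf P_k(\mathbf u)$ project onto the span of $(\mathbf a(u_i))_{i\ne k}$, and let $f_k=\langle\mathbf R_0,\mathbf P_k\rangle$. The estimate omits a point $u_k$ for which $f_k$ is largest. We call such an index $k$ *winning*.

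*1) There is a hypersurface of ties.* Let $\mathbf P$ project onto the span of all $K+1$ steering vectors. Then $\mathbf P_k=\mathbf P-\mathbf q_k\mathbf q_k^{\rm T}$, where the $\mathbf q_k$ form the normalized dual basis of that span. For distinct $k,l,m$, the matrices $\mathbf P_k-\mathbf P_l$ and $\mathbf P_k-\mathbf P_m$ are thus linearly independent.

By the parametric form of Sard's theorem, for almost every $\mathbf R_0$, zero is a regular value of all the maps $f_k-f_l$ and $(f_k-f_l,f_k-f_m)$. Triple ties then lie in finitely many closed submanifolds of codimension two, which do not disconnect $\mathcal U$.

Choose $\mathbf u$ without ties. The point $(u_1,\dots,u_K,u_0+2\pi)$ describes the same grid with shifted labels, so it has a different winning index. Join the two points by a path that avoids triple ties. At some point $\mathbf u^*$ of this path, exactly two indices $k,l$ are winning.

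Near $\mathbf u^*$, the set $\mathcal H=\{f_k=f_l\}$ is a smooth hypersurface. On one side of it only $k$ wins, and on the other only $l$ wins. By 1), the same is true for $\mathbf W$. With $\Phi=\mathbf P_k-\mathbf P_l$, continuity gives

$$\langle\mathbf R_0',\Phi(\mathbf u)\rangle=0\quad\text{for }\mathbf u\in\mathcal H\text{ near }\mathbf u^*.\tag{9}$$

*2) Lemma 10 applies to $\Phi$.* Writing projectors as $\mathbf B(\mathbf B^{\rm T}\mathbf B)^{-1}\mathbf B^{\rm T}$ shows that $\Phi$ is rational in the variables $z_i=e^{ju_i/2}$. It induces a morphism to $\mathbb P(\mathcal V\otimes\mathbb C)$ on the Zariski open set $\mathcal X\subset(\mathbb C^*)^{K+1}$ where it is defined and nonzero. This set contains the image of $\mathcal U$.

Suppose that $\langle\mathbf D,\Phi\rangle\equiv0$. Taking real and imaginary parts, we may assume that $\mathbf D\in\mathcal V$. The pairing of $\mathbf D$ with the projector onto $K$ steering vectors is a symmetric rational function, and it is now independent of one of its arguments. It is thus constant, and $\mathbf D=\mathbf 0$ by Lemma 9. So the image of $\Phi$ lies in no hyperplane.

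To see that the image has dimension at least $2$, it suffices, by the rank theorem, to find a slice of $\mathcal U$ of dimension at least $2$ on which the line $\mathbb R\Phi(\mathbf u)$ determines $\mathbf u$ locally. Let $V$ be the span of $(\mathbf a(u_i))_{i\ne k,l}$, and let $\mathbf v(u)$ be the normalized projection of $\mathbf a(u)$ onto $V^\perp$. Then
$$\Phi=\mathbf v(u_l)\mathbf v(u_l)^{\rm T}-\mathbf v(u_k)\mathbf v(u_k)^{\rm T}.$$
Recall that the span of fewer than $M$ steering vectors determines their frequencies modulo $2\pi$.

- If $K\le M-2$, fix $(u_i)_{i\neq k,l}$. The space $V+\operatorname{range}\Phi$ is the span of all $K+1<M$ vectors, so it determines $u_k$ and $u_l$.
- If $K=M-1$, fix $u_k$. The kernel of $\Phi$ is $V$, which determines $(u_i)_{i\ne k,l}$. The two eigenlines of $\Phi$ in $V^\perp$ bisect the lines of $\mathbf v(u_k)$ and $\mathbf v(u_l)$. They determine the second line from the first, hence $u_l$. This slice has dimension $K\ge2$.

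*3) Conclusion.* The real points of a proper algebraic subset form a null set, and there are finitely many pairs $k,l$. By Lemma 10, for almost every $\mathbf R_0$, the set
$$\mathcal Z=\{\mathbf z\in\mathcal X:\langle\mathbf R_0,\Phi(\mathbf z)\rangle=0\}$$
is irreducible, and $\Phi(\mathcal Z)$ spans the hyperplane orthogonal to $\mathbf R_0$.

Near $\mathbf u^*$, the $u_i$ are holomorphic coordinates on $\mathcal X$. In these coordinates, $\mathcal Z$ is the graph of a holomorphic function of $K$ variables, and $\mathcal H$ is the part of that graph over the real points. By (9), $\langle\mathbf R_0',\Phi\rangle$ vanishes on a nonempty open subset of $\mathcal Z$. It therefore vanishes on all of $\mathcal Z$, by irreducibility. Hence $\mathbf R_0'=\alpha\mathbf R_0$ for some real $\alpha$. At a point where only $k$ wins, both $\langle\mathbf R_0,\Phi\rangle$ and $\langle\mathbf R_0',\Phi\rangle$ are positive, so $\alpha>0$. This is assertion 2). □
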